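\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{obs}{Observation}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\title{Agreement under Adaptive Churn:\\ A Nearly Tight Time--Bandwidth Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consensus in a synchronous network of at most $n$ nodes, each of which broadcasts $B$ bits per round. An adversary inserts nodes, removes nodes and rewires links, subject only to the condition that nodes that stay for $D$ rounds can reach each other by flooding. Against an oblivious adversary, randomization is known to reduce the time for electing a leader in such a network from $\Theta(Dn)$ to $O(D\log n)$. We determine, up to polylogarithmic factors, what it achieves for consensus against an adaptive full-information adversary. For $D\ge 10$ and $B$ at least a sufficiently large multiple of $\log n$, the round complexity is
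$\widetilde\Theta\bigl(Dn/\sqrt{\min\{B,n\}}\bigr)$.
The same holds for agreeing on the id of one initial node. In particular, with $O(\log n)$-bit messages every algorithm needs $\Omega(Dn/\log^5 n)$ rounds, so randomization saves at most a polylogarithmic factor. In contrast, $\widetilde O(\sqrt n)$ rounds suffice under adaptive crashes in a complete network. Our lower bound holds even if the algorithm may err with probability $1/3$, the adversary does not see the coins of the current round, and $0.99n$ nodes never leave.
\end{abstract}

\section{Introduction}

Nodes in a mobile or peer-to-peer network must take common decisions while both the links and the membership keep changing. Chung, Robinson and Welch~\cite{CRW10,CRW11} studied this task under a very weak assumption. Any number of nodes may come and go, and the only guarantee is a \emph{communication diameter} $D$, which bounds the flooding time between nodes that stay. They showed that maintaining a leader deterministically takes $\Theta(Dn)$ rounds, where $n$ bounds the size of the network. Augustine, Kulkarni, Nakhe and Robinson~\cite{AKNR13} then reduced the time to $O(D\log n)$, using private coins and messages of $O(\log n)$ bits.

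That improvement assumes an \emph{oblivious} adversary, which fixes the evolution of the network beforehand. In this work we ask how much of it survives against an \emph{adaptive} adversary, which watches the execution. Such an adversary can remove the winner of every lottery. We therefore ask for very little: the nodes need only agree on one bit, or on the id of one node that need not still be present.

There is a good reason to expect a large speedup even then. In a complete network with adaptive crashes, consensus takes $\Theta(n)$ rounds deterministically but only $\widetilde\Theta(\sqrt n)$ rounds with randomization~\cite{BB98}. All nodes toss a coin and follow the majority, and the adversary must crash about $\sqrt n$ of them to spoil one attempt. However, a majority is hard to compute by flooding short messages, since a vote may arrive along many paths. One might hope to replace the majority by some other function, or to build up a robust coin over many floods.

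We show that this is impossible. Whatever the algorithm does, the adversary can provide all the required flooding paths while letting only $\widetilde O(B)$ of the long-lived nodes influence what is heard. It then has to remove only $\widetilde O(\sqrt B)$ of them per flood to postpone the decision.

\subsection{Our Main Results}
The model is defined in Section~\ref{sec:model}. The notation $\widetilde O,\widetilde\Theta$ hides factors polylogarithmic in $n$.
\begin{enumerate}
\item For all $D\ge10$ and $B\ge1$, every consensus algorithm with $B$-bit messages and error at most $1/3$ against an adaptive adversary needs
\[
\Omega\left(\frac{Dn}{\sqrt{\min\{B,n\}}\,\log^{7/2}n+\log^5 n}\right)
\]
rounds (cf.\ Theorem~\ref{thm:lower}). Local memory, computation and randomness are unrestricted. The adversary chooses each graph before seeing the coins of that round. For any fixed $\gamma>0$, it can keep $(1-\gamma)n$ initial nodes in the network forever.
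\item If $B$ is at least a sufficiently large multiple of $\log n$, consensus can be solved with high probability in $O\bigl(Dn\sqrt{(\log n)/B}+D\sqrt n\bigr)$ rounds (cf.\ Theorem~\ref{thm:upper}). This holds even if the adversary sees the coins of the current round and removes any number of nodes.
\item Both results carry over to agreeing on the id of an initial node, with one more factor $\log n$ in the upper bound (cf.\ Corollaries~\ref{cor:lower} and~\ref{cor:upper}).
\end{enumerate}
Both problems have a simple deterministic $O(Dn)$-round solution with $O(\log n)$-bit messages. At this message size, that solution is thus within a factor $O(\log^5 n)$ of every randomized algorithm. Reaching $\widetilde O(D\sqrt n)$ rounds requires messages of nearly linear size.

The lower bound is the main contribution. It relies on inserting many short-lived nodes and on disconnected snapshots, both of which the model of~\cite{AKNR13} permits. We make no claim for networks with crashes only, or for networks that always remain expanders.

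\subsection{Other Related Work}
The closest lower bound is that of Bar-Joseph and Ben-Or~\cite{BB98}. They show that $t$ adaptive crashes force $\Omega(t/\sqrt{n\log n})$ rounds in a complete network, and that this is tight for $t=\Theta(n)$. Hajiaghayi, Kowalski and Olkowski achieve $\widetilde O(\sqrt n)$ rounds there with subquadratic communication~\cite{HKO22}, and also under omission faults~\cite{HKO24}. Larger lower bounds are known when the algorithm has little randomness~\cite{HKO24} or when nodes lie. For the latter case, Efron~\cite{Efr26} proved a bound of $\Omega(t^2/(n\log n))$ rounds with $t$ Byzantine nodes. In our setting every node follows the algorithm and tosses as many coins as it likes, and we know of no earlier bound beyond the order of $\sqrt n$ flooding times.

Augustine, Pandurangan, Robinson and Upfal~\cite{APRU12} solve almost-everywhere agreement under churn in networks that remain expanders. Their algorithm for an adaptive adversary uses polynomially many bits per round. Our results show that, without the expansion assumption, such a cost is necessary for any polynomial speedup of consensus.

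Computing sums is known to be expensive under crashes in multi-hop networks~\cite{CYZG14}, as is counting in directed networks~\cite{KO11}. These bounds concern particular functions, which a consensus algorithm need not compute. Lower bounds for token forwarding, such as~\cite{DPRSV13}, connect the network by edges that carry nothing new. Our adversary has a similar aim, but must handle arbitrary randomized encodings.

Several ingredients of our proofs come from earlier work. Combining a valency argument with a game in which the adversary hides coins is the method of~\cite{Asp98,BB98}. Lemma~\ref{lem:hide} is a variant, for sparse vectors, of the one-round games in~\cite{BB98,HKO24}, and Talagrand's inequality~\cite{Tal95} was used for agreement in~\cite{LL13}. Our repeated sampling is in the spirit of Clarkson's reweighting method~\cite{Cla95}. Rejection sampling is a standard tool for compressing messages~\cite{HJMR10}. The new step is to use these tools to build flooding paths that carry no information about almost all of their sources (Section~\ref{sec:mix}). Our algorithm follows the scheme of Ben-Or~\cite{Ben83}, with a committee coin in the style of~\cite{CC85,DP25}.

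Section~\ref{sec:model} gives the model and the problems. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} presents the algorithm.

\section{Preliminaries}\label{sec:model}

\subsection{System Model}
The network starts with a set $V^0$ of \emph{initial nodes}. In round $r\ge1$ it is an undirected graph $G^r=(V^r,E^r)$, and $|V^r|\le n$ for all $r\ge 0$. A node that has left never returns. We write $V^{[r,r']}=V^r\cap\dots\cap V^{r'}$ and $[s]=\{1,\dots,s\}$. Nodes have distinct ids, chosen by the adversary from $[n^c]$ for a constant $c\ge6$. They know $n$, $D$, $B$ and the round number. Round $r$ has three steps.
\begin{itemize}
\item The adversary installs $G^r$.
\item Each node tosses finitely many private coins. Without knowing its current neighbors, it chooses a message of at most $B$ bits or stays silent.
\item Each node receives the multiset of its neighbors' messages and updates its state.
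\end{itemize}
Counting silence, there are at most $2^{B+1}$ messages.

A \emph{temporal path} is a path whose successive edges are present in strictly increasing rounds. The adversary must respect the \emph{communication diameter} $D$: for every $r\ge1$ and all $u,v\in V^{[r,r+D]}$, there is a temporal path from $u$ to $v$ within rounds $r,\dots,r+D$.\footnote{The wording in~\cite{AKNR13} does not explicitly require the sender to stay. The lower-bound adversary there removes isolated nodes, and so needs the reading given here. If messages of departing nodes always reached everyone, a single flood would solve consensus.}

Adversaries know the algorithm, are computationally unbounded and may be randomized. A \emph{weakly adaptive} adversary chooses $G^r$ knowing all states, coins and messages up to the end of round $r-1$. A \emph{strongly adaptive} adversary also knows the coins of round $r$. We prove the lower bound for the former and the upper bound for the latter.

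\subsection{Consensus and One-Shot Leader Election}
In \emph{consensus}, each initial node has an input bit and may irrevocably decide a bit. Nodes that enter later have no input and need not decide, but they run the algorithm. An algorithm has \emph{termination time} $T$ and \emph{error} $\alpha$ if, for all inputs and adversaries, the following conditions hold together with probability at least $1-\alpha$.
\begin{description}
\item[Agreement:] No two initial nodes decide differently.
\item[Termination:] Every node in $V^{[0,T]}$ has decided by the end of round $T$.
\item[Validity:] Every decision is the input of some initial node.
\end{description}
In \emph{one-shot leader election} there are no inputs, and validity requires the decision to be the id of an initial node. Unlike in the Dynamic Leader Election problem of~\cite{AKNR13}, the elected node may have left, and it is never replaced.

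\section{Lower Bound on Termination Time}\label{sec:lower}

Fix a constant $\gamma\in(0,1)$, a diameter $D\ge10$ and an algorithm $\A$ with $B$-bit messages. Throughout this section $n$ is sufficiently large in terms of $\gamma$. Set
\begin{align*}
L&=\lceil40\ln n\rceil, & k&=24B+\lceil10^7\ln^3n\rceil, & m&=\min\{2k,n\},\\
\kappa&=\lceil12\sqrt{m\ln n}\,\rceil, & N&=\Bigl\lfloor\frac{\gamma n}{30L^2}\Bigr\rfloor, & R&=\Bigl\lfloor\frac{\gamma N}{8L\kappa}\Bigr\rfloor.
\end{align*}
We have $\kappa\le19\sqrt{k\ln n}$ and $m=O(\min\{B,n\}+\log^3n)$. Hence
\begin{equation}\label{eq:par}
\kappa\ln n\le\frac{k}{128}
\qquad\text{and}\qquad
R=\Omega\left(\frac{n}{\sqrt{\min\{B,n\}}\,\log^{7/2}n+\log^5n}\right).
\end{equation}
We will delay $\A$ for $R$ phases of $D-4$ rounds each. We first show that, from any configuration with enough nodes, the adversary can cheaply prevent one of the two unanimous decisions. We then show that it can prevent both.

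\subsection{Phases and Moves}
The initial nodes form $N$ \emph{groups} of $\lfloor(1-\gamma/3)n/N\rfloor$ nodes each. A group is always a clique and is removed only as a whole. It is \emph{live} until it is selected for removal.

All other nodes are \emph{helpers}, which stay for at most two rounds. Each helper gets an independent uniform id from $\{n+1,\dots,n^5\}$, and the initial nodes have fixed ids in $[n]$. In the analysis we let the nodes run their code even if two helper ids coincide. We correct for this in the proof of Theorem~\ref{thm:lower}.

\begin{algorithm}[ht]
\caption{A phase. There are no edges other than those listed and those inside groups.}\label{alg:phase}
\begin{algorithmic}[1]
\STATE Round 1: each live group $j$ is joined to its own new helper, the \emph{scout} of $j$.
\STATE Round 2: scouts are joined to new helpers called \emph{couriers}.
\STATE Round 3: couriers are joined to new helpers called \emph{relays}.
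\STATE Round 4: relays are joined to new helpers called \emph{buffers}.
\STATE Round 5: buffers are joined to new helpers called \emph{messengers}. After this round, some groups are removed and each remaining group is assigned its own messenger.
\STATE Round 6: each live group is joined to its messenger.
\STATE Remaining $D-10$ rounds: the groups are isolated from one another.
\end{algorithmic}
\end{algorithm}

Every phase has the form of Algorithm~\ref{alg:phase}. Although edges are undirected, information flows forward only. What a courier, relay, buffer or messenger says in its first round is heard only by helpers that are about to leave.

A \emph{move} is a randomized, weakly adaptive rule for carrying out rounds 2--5. It inserts at most $4L^2N$ helpers, selects at most $L\kappa$ groups for removal, and assigns the messengers. The outcome of a phase is \emph{sound} if the scout of every remaining group has a temporal path to every assigned messenger. The adversary can also \emph{stop}, which means that it removes all helpers and joins the remaining initial nodes into one clique forever.

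\begin{obs}\label{obs:valid}
Suppose that in each phase the adversary runs at most two moves side by side on the same scouts and removes at most $3L\kappa$ groups. Suppose also that it executes round 6 only after a sound outcome, and stops no later than after round 5 of phase $R$. Then the network has at most $n$ nodes, it respects the communication diameter $D$, and at least $(1-\gamma)n$ initial nodes never leave. Two helpers receive the same id with probability at most $1/n$.
\end{obs}
\begin{proof}
A phase uses at most $9L^2N\le\gamma n/3$ helpers, which gives the size bound. At most $3RL\kappa\le3\gamma N/8$ groups are removed. So at least $(1-3\gamma/8)((1-\gamma/3)n-N)\ge(1-\gamma)n$ nodes stay.

Only initial nodes belong to $V^{[r,r+D]}$. The interval $[r,r+D]$ contains either a round after the stop or rounds 1--6 of a sound phase. In both cases the required paths exist. Finally, there are at most $n^2$ helpers in all, so an id repeats with probability at most $n^4/(2(n^5-n))\le1/n$.
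\end{proof}

\emph{Checkpoint} $t\ge1$ is the moment just before round 6 of phase $t$, and checkpoint $0$ is the start of the execution. A \emph{configuration} $C$ at a checkpoint lists the live groups. For each of them it gives the states of its nodes and, if $t\ge1$, the state of its messenger. We write $C-j$ for $C$ with group $j$ deleted, so that $C-j=C$ if $j$ is not live. A configuration at checkpoint $t$ is \emph{large} if it has at least $N/2+(R-t)L\kappa$ live groups.

For $b\in\{0,1\}$, let $E_b$ be the event that, at checkpoint $R$, some node of a live group is undecided or has decided $b$. If $E_0$ and $E_1$ both occur, consensus has not been reached. A \emph{strategy} from $C$ plays one move in each remaining phase, chosen on the basis of everything it has seen. For the purpose of the analysis, it continues after an unsound outcome. Define
\[
f_b(C)=\inf_{\text{strategies from }C}\Pr[\text{some outcome is unsound, or $E_b$ does not occur}].
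\]
Our first goal is to show that $\min\{f_0(C),f_1(C)\}\le n^{-3}$ for every large $C$.

\subsection{Hiding a Few Announcements}
We use Talagrand's convex distance inequality~\cite[Theorem~4.1.1]{Tal95}. For a set $U$ in a product probability space, let
\[
d_T(z,U)=\sup_{\lambda\ge0,\ \|\lambda\|_2\le1}\ \inf_{z'\in U}\sum_{j:\,z_j\ne z'_j}\lambda_j .
\]
The inequality states that $\Pr[U]\cdot\Pr[d_T(\cdot,U)\ge u]\le e^{-u^2/4}$ for all $u\ge0$.

Consider vectors whose coordinates may take a blank value $\bot$. The \emph{support} of $z$ is the set of its non-blank coordinates, and $|z|$ is the size of the support. For a set $K$ of coordinates, $z^K$ is obtained by replacing the coordinates in $K$ with a new symbol $\dagger$.

\begin{lemma}\label{lem:hide}
Let $Z$ be a vector of independent discrete random variables. Give a color $0$ or $1$ to each vector $z^K$, where $z$ is a possible value of $Z$ and $|K|\le\kappa$. Then there is a color $b$ such that
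\[
\Pr\bigl[\,|Z|\le m\text{, and no $Z^K$ with $|K|\le\kappa$ has color }b\,\bigr]\le n^{-4}.
\]
\end{lemma}
\begin{proof}
Let $U_b$ be the displayed event, and assume that both $U_0$ and $U_1$ have positive probability. Any $z\in U_0$ and $z'\in U_1$ differ in more than $\kappa$ coordinates. Otherwise, hiding these coordinates would give a vector that has neither color.

Let $m_b$ be a median of $|Z|$ conditioned on $U_b$, and assume by symmetry that $m_0\ge m_1$. Put $U_0'=\{z\in U_0:|z|\ge m_0\}$ and $U_1'=\{z\in U_1:|z|\le m_1\}$. Take $z\in U_0'$ and $z'\in U_1'$. Since $|z'|\le|z|$, the number of coordinates blank only in $z$ is at most the number blank only in $z'$. So at least half of the differing coordinates lie in the support of $z$. Putting weight $1/\sqrt m$ on this support gives $d_T(z,U_1')\ge\kappa/(2\sqrt m)$. Therefore
\[
\tfrac14\Pr[U_0]\Pr[U_1]\le\Pr[U_0']\Pr[U_1']\le e^{-\kappa^2/(16m)}\le n^{-9}.
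\]
The smaller of $\Pr[U_0]$ and $\Pr[U_1]$ is thus at most $2n^{-9/2}\le n^{-4}$.
\end{proof}

\subsection{Flooding without Information}\label{sec:mix}
In this subsection we fix a phase. Let $x_j$ be the message that the scout of group $j$ sends in round 2, and let $x=(x_j)$. We will connect all scouts to all messengers so that the messengers' states depend on only a few of the $x_j$.

Let $Q(\cdot\mid x_j)$ be the distribution of the round-3 message of a courier that was joined only to the scout of $j$. Let $\Gamma(\cdot\mid Y)$ be the distribution of the round-4 message of a relay that heard the multiset $Y$. Both are taken over the helper's id and coins. For two distributions on messages, define their \emph{overlap}
\[
\omega(\nu_0,\nu_1)=\sum_\zeta\frac{2\nu_0(\zeta)\nu_1(\zeta)}{\nu_0(\zeta)+\nu_1(\zeta)}\in[0,1],
\]
where $0/0=0$.

We next measure how well a group $j$ can be concealed among a sample of groups. Let $S$ be a multiset of $s\ge1$ groups. Choose independently
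\begin{itemize}
\item a uniformly random ordering $\sigma=(i_1,\dots,i_s)$ of $S$, a uniform position $p\in[s]$ and a uniform subset $F\subseteq[s]$;
\item one message $y_i\sim Q(\cdot\mid x_i)$ for each group $i$.
\end{itemize}
For $A\subseteq[p-1]$, let $I(A)$ be the set $\{i_u:u\in A\}\cup\{i_u:u\in F,\ u>p\}$. Write $y_I$ for the multiset $\{y_i:i\in I\}$. With $A$ a uniform subset of $[p-1]$, define
\begin{equation}\label{eq:nu}
\nu_0=\E_A\,\Gamma\bigl(\cdot\mid y_{I(A)}\bigr),\qquad
\nu_1=\E_A\,\Gamma\bigl(\cdot\mid y_{I(A)\cup\{j\}}\bigr),\qquad
q(S,j)=\tfrac14\,\E_{\sigma,p,F,y}\,\omega(\nu_0,\nu_1).
\end{equation}
We set $q(\emptyset,j)=0$. Note that $q(S,j)$ depends on $x$ only through $x_j$ and $(x_i)_{i\in S}$.

The next lemma is the only place where we use the bound on the message size.

\begin{lemma}\label{lem:sample}
Fix $x$ and a distribution $\pi$ on groups. Let $S$ consist of $s\ge12B$ independent draws from $\pi$. Then $\sum_j\pi(j)q(S,j)\ge1/8$ with probability at least $1-e^{-s/32}$.
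\end{lemma}
\begin{proof}
Let $\Delta(\sigma,p,F,j)=1-\E_y\,\omega(\nu_0,\nu_1)\in[0,1]$. It depends on $F$ only through $F\cap\{p+1,\dots,s\}$. It depends on $\sigma$ only through the entries $i_u$ with $u<p$ and those with $u\in F$, $u>p$. We first claim that, for every $\sigma$,
\begin{equation}\label{eq:entropy}
\sum_{p=1}^s\E_F\,\Delta(\sigma,p,F,i_p)\le3B.
\end{equation}
Suppose that $e$ is a fair bit and $\zeta\sim\nu_e$. Let $\theta=\nu_1(\zeta)/(\nu_0(\zeta)+\nu_1(\zeta))$ be the posterior probability of $e=1$. Then $\omega(\nu_0,\nu_1)=\E[4\theta(1-\theta)]$. By Pinsker's inequality, the mutual information in nats satisfies
\[
\mathrm I(e;\zeta)\ge2\,\E(\theta-\tfrac12)^2=\tfrac12\bigl(1-\omega(\nu_0,\nu_1)\bigr).
\]
Now fix $\sigma$ and $y$. Take independent fair bits $e_1,\dots,e_s$, and let $\zeta\sim\Gamma(\cdot\mid y_{\{i_u:e_u=1\}})$. Condition on $e_{p+1},\dots,e_s$ being the indicators of $F$ on these positions. The distributions of $\zeta$ given $e_p=0$ and $e_p=1$ are then $\nu_0$ and $\nu_1$ from~\eqref{eq:nu}, with $j=i_p$. By the chain rule,
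\[
\sum_p\E_F\bigl(1-\omega(\nu_0,\nu_1)\bigr)\le2\sum_p\mathrm I(e_p;\zeta\mid e_{p+1},\dots,e_s)\le2H(\zeta)\le2(B+1)\ln2\le3B.
\]
Averaging over $y$ proves~\eqref{eq:entropy}.

Next let $\sigma$ be the sequence of draws from $\pi$. Given $S$, it is a uniformly random ordering of $S$. For an independent uniform $F$, put
\[
X=\sum_{p\notin F}\Bigl(\sum_j\pi(j)\Delta(\sigma,p,F,j)-\Delta(\sigma,p,F,i_p)\Bigr).
\]
For fixed $F$, reveal the entries $(i_u)_{u\in F}$ first and then the others in increasing order. Just before $i_p$ is revealed, the function $j\mapsto\Delta(\sigma,p,F,j)$ is known. So the $p$-th term has conditional mean zero and ranges over an interval of length one. Hoeffding's lemma gives $\E e^{X/2}\le e^{s/32}$. By Jensen's inequality the same bound holds for $\overline X=\E[X\mid S]$. Hence $\Pr[\overline X>s/8]\le e^{-s/32}$.

Let $\overline q=\sum_j\pi(j)q(S,j)$. The event $p\notin F$ has probability $1/2$ and is independent of $F\cap\{p+1,\dots,s\}$. Together with~\eqref{eq:entropy}, this gives
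\[
\overline X\ge\tfrac12\bigl(s(1-4\overline q)-3B\bigr).
\]
If $\overline q<1/8$, the right side exceeds $s/8$, since $3B\le s/4$.
\end{proof}

One sample conceals a constant fraction of the groups. To conceal all of them, the adversary performs $L$ \emph{sampling steps} between rounds 2 and 3. These steps are internal computations and take no rounds. Let $w_0(j)=1$ and $\tau_\ell=N(7/8)^\ell$. Step $\ell\in[L]$ is as follows.
\begin{enumerate}
\item For each live group $j$, draw an independent Poisson count $c_j$ with mean $k\,w_{\ell-1}(j)/\tau_{\ell-1}$. The \emph{announcement} of $j$ is $Z_j=(c_j,x_j)$ if $c_j>0$, and $Z_j=\bot$ otherwise.
\item Select a set $K$ of at most $\kappa$ live groups for removal.
\item Let $S_\ell$ contain $c_j$ copies of each group $j$ that is still live. For these groups, set $w_\ell(j)=w_{\ell-1}(j)\,(1-q(S_\ell,j))$.
\end{enumerate}
Let $W_\ell$ be the sum of $w_\ell(j)$ over the groups that are live after step $\ell$.

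\begin{lemma}\label{lem:weights}
Fix $x$ and any rule for choosing the sets $K$. With probability at least $1-Ln^{-4}$, we have $|Z|\le m$ in every step and $W_L\le n^{-4}$.
\end{lemma}
\begin{proof}
We have $W_0\le\tau_0$ and $\tau_L\le ne^{-L/8}\le n^{-4}$. Condition on the steps before $\ell$, and suppose that $W_{\ell-1}\le\tau_{\ell-1}$. It suffices to show that $|Z|\le m$ and $W_\ell\le\tau_\ell$ except with probability $n^{-4}$.

The total count is Poisson with mean at most $k$, so it exceeds $2k$ with probability at most $e^{-k/3}$. Since $|Z|\le n$ always holds, this bounds $\Pr[|Z|>m]$.

Now fix a set $K$ with $|K|\le\kappa$, and let $W$ be the sum of $w_{\ell-1}(j)$ over the live groups outside $K$. If $W\le\tau_\ell$, then choosing $K$ gives $W_\ell\le\tau_\ell$. Otherwise, the total count $s$ outside $K$ is Poisson with mean at least $7k/8$. So $s\ge k/2\ge12B$ except with probability $e^{-k/13}$. Given $s$, the sample outside $K$ consists of $s$ independent draws from $\pi(j)=w_{\ell-1}(j)/W$. By Lemma~\ref{lem:sample}, except with probability $e^{-k/64}$, choosing $K$ gives $W_\ell\le\frac78W\le\tau_\ell$.

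By~\eqref{eq:par}, there are at most $n^\kappa\le e^{k/128}$ sets $K$. The step thus fails with probability at most
\[
e^{-k/3}+e^{k/128}\bigl(e^{-k/13}+e^{-k/64}\bigr)\le3e^{-k/128}\le n^{-4}.\qedhere
\]
\end{proof}

Algorithm~\ref{alg:mixer} turns the samples into a network of at most $4LN$ helpers, which we call a \emph{mixer}. The edges of each round depend only on messages of earlier rounds, so a weakly adaptive adversary can build it.

\begin{algorithm}[ht]
\caption{A mixer.}\label{alg:mixer}
\begin{algorithmic}[1]
\STATE Round 2: for each $\ell\in[L]$ and each group $i$ that has a scout, join a courier $(\ell,i)$ to this scout.
\STATE \COMMENT{The sampling steps now produce $S_1,\dots,S_L$ and the set of groups that stay live.}
\FOR{each $\ell$ with $S_\ell\ne\emptyset$ and each live group $j$, independently and in parallel}
\STATE Choose $\sigma,p,F,A$ for the sample $S_\ell$ as in~\eqref{eq:nu}, and a fair bit $e$.
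\STATE Round 3: join a relay $(\ell,j)$ to the couriers $(\ell,i)$ with $i\in I(A)$. If $e=1$, join it also to the courier $(\ell,j)$.
\STATE Round 4: join the relay to its own buffer, and observe the relay's message $\zeta$.
\STATE Compute $\nu_0,\nu_1$ by~\eqref{eq:nu}, taking $y_i$ to be the round-3 message of courier $(\ell,i)$.
\STATE \emph{Keep} the buffer with probability $\nu_0(\zeta)/(\nu_0(\zeta)+\nu_1(\zeta))$, and remove it otherwise.
\ENDFOR
\STATE Round 5: insert one messenger for each live group, and join it to all kept buffers.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mixer}
Fix $x$ and the outcome of the sampling steps. Let $M$ be the vector of the messengers' states after round 5.
\begin{enumerate}
\item[(a)] The distribution of $M$ is determined by the set of live groups, the samples $S_1,\dots,S_L$, and the messages $x_i$ of the groups that occur in these samples.
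\item[(b)] With probability at least $1-W_L$, the scout of every live group has a temporal path to every messenger.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the round-3 messages of all couriers and on the triple $(\sigma,p,F)$ of every relay. The relays and their buffers then behave independently. Relay $(\ell,j)$ sends $\zeta$ with probability $(\nu_0(\zeta)+\nu_1(\zeta))/2$. Consequently,
\begin{align}
\Pr[\text{its buffer hears $\zeta$ and is kept}]&=\tfrac12\nu_0(\zeta),\label{eq:kept}\\
\Pr[e=1\text{ and its buffer is kept}]&=\sum_\zeta\frac{\nu_1(\zeta)}{2}\cdot\frac{\nu_0(\zeta)}{\nu_0(\zeta)+\nu_1(\zeta)}=\tfrac14\,\omega(\nu_0,\nu_1).\label{eq:path}
\end{align}
The distribution $\nu_0$ involves only the couriers $(\ell,i)$ with $i\in S_\ell$, whose messages are drawn from $Q(\cdot\mid x_i)$. So by~\eqref{eq:kept}, the data in~(a) determine the joint distribution of which buffers are kept and what they heard. The vector $M$ is a function of this information and of the fresh ids and coins of the buffers and messengers. This proves~(a).

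The event in~\eqref{eq:path} gives a temporal path from the scout of $j$ to every messenger. Without the conditioning, it has probability $q(S_\ell,j)$. Different values of $\ell$ use different helpers, so for fixed $j$ these events are independent. The probability that none of them occurs is $\prod_\ell(1-q(S_\ell,j))=w_L(j)$. A union bound over $j$ proves~(b).
\end{proof}

\subsection{Preventing One of the Two Decisions}
Two difficulties remain. The groups have memory, so their announcements in different steps are correlated. Also, the helpers' own coins are heard by everyone and could serve as a common coin. For the first, we let the strategy use so little information that the groups remain independent from its point of view. For the second, we build several mixers and use one of them. Put $\delta=n^{-3}$.

\begin{lemma}\label{lem:force}
Every large configuration $C$ satisfies $\min\{f_0(C),f_1(C)\}\le\delta$.
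\end{lemma}
\begin{proof}
In each remaining phase, the strategy performs the $L$ sampling steps once and builds $L$ independent mixers from the same samples. In a final \emph{delivery step}, it looks at their vectors $M^1,\dots,M^L$ and assigns the messengers of one mixer. This uses at most $4L^2N$ helpers and $L\kappa$ removals, so it is a move. We must specify the sets $K$ and the choice of the mixer.

\emph{Tapes and records.} The \emph{tape} $\xi_j$ of group $j$ consists of the future coins of its nodes, the ids and coins of its scouts, the round-6 coins of its messengers, and the random numbers from which its Poisson counts are generated. The tapes are independent.

The \emph{history} consists of all vectors $Z$ and $M^1,\dots,M^L$ produced so far. Our choices will be deterministic functions of the history. The \emph{record} is a part of the history. It contains $Z^K$ for each sampling step and the chosen vector $M$ for each delivery step. Given $C$, the state of a live group $j$, its messages $x_j$, its weights and its announcements are functions of $\xi_j$ and the record.

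We claim that, conditioned on the history, the tapes of the live groups are independent, and their distribution is determined by the record regardless of our rule for making choices. This follows by induction on the steps.
\begin{itemize}
\item In a sampling step, conditioning on $Z$ imposes one constraint on each tape separately, namely that it produces $Z_j$ under the current record. If $j$ stays live, then $Z_j$ enters the new record.
\item In a delivery step, Lemma~\ref{lem:mixer}(a) shows that the distribution of $(M^1,\dots,M^L)$, given the history and all tapes, depends only on the record. Conditioning on these vectors therefore does not change the distribution of the tapes.
\end{itemize}

\emph{Coloring the records.} We color all possible records by backward induction.

At checkpoint $R$ at least $N/2$ groups are live, because $C$ is large. Given the record, let $p_{j,b}$ be the probability that all nodes of group $j$ have decided $b$. Since $p_{j,0}+p_{j,1}\le1$, independence gives
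\[
\Pr[\neg E_0]\cdot\Pr[\neg E_1]=\prod_jp_{j,1}\,p_{j,0}\le4^{-N/2}.
\]
Give the record a color $b$ with $\Pr[\neg E_b]\le2^{-N/2}$.

Before a delivery step, give the record a color $b$ such that appending the vector $M$ of one mixer yields a record of color $b$ with probability at least $1/2$. The strategy chooses the first mixer that preserves the color. There is none with probability at most $2^{-L}$.

Before a sampling step, the announcements are independent given the history, and their distribution is determined by the record. Give each $z^K$ the color of the record obtained by appending it. Then give the current record the color provided by Lemma~\ref{lem:hide}. The strategy chooses the first set $K$ that preserves the color. The probability that $|Z|\le m$ and no such set exists is at most $n^{-4}$.

When the color cannot be preserved, the strategy takes the first mixer or $K=\emptyset$.

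\emph{The failure probability.} Let $b$ be the color of the empty record. In one phase we exclude four events:
\begin{itemize}
\item the conclusion of Lemma~\ref{lem:weights} fails;
\item the color changes in a sampling step with $|Z|\le m$;
\item $W_L\le n^{-4}$, but some mixer lacks one of the paths in Lemma~\ref{lem:mixer}(b);
\item the color changes in the delivery step.
\end{itemize}
Each has probability at most $Ln^{-4}$. If none occurs in any phase, then all outcomes are sound and the final record has color $b$. Hence $f_b(C)\le4RLn^{-4}+2^{-N/2}\le\delta$.
\end{proof}

\subsection{Preventing Both Decisions}
Lemma~\ref{lem:force} applies to every large configuration, however it was reached. We can therefore let the adversary use full information again and change its strategy in every phase. Define
\[
f_b^-(C)=\min\bigl\{f_b(C),\ \min_jf_b(C-j)\bigr\},\qquad\Phi(C)=f_0^-(C)+f_1^-(C).
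\]
Two configurations $C,C'$ at the same checkpoint are \emph{adjacent} if $C-j=C'-j$ for some $j$.

\begin{lemma}\label{lem:chain}
Let $C_0,\dots,C_s$ be configurations such that consecutive ones are adjacent and each stays large when any one group is deleted. Then some $C_i$ satisfies
\[
\Phi(C_i)\le\max\{f_0(C_0),f_1(C_s)\}+2\delta.
\]
\end{lemma}
\begin{proof}
If $f_1(C_0)\le\delta$, take $C_0$. If $f_0(C_s)\le\delta$, take $C_s$. Otherwise Lemma~\ref{lem:force} gives $f_0(C_0)\le\delta<f_0(C_s)$. So there is an $i$ with $f_0(C_i)\le\delta<f_0(C_{i+1})$, and then $f_1(C_{i+1})\le\delta$. Let $C^*=C_i-j=C_{i+1}-j$. If $f_1(C^*)\le\delta$, then $\Phi(C_i)\le2\delta$. If not, then $f_0(C^*)\le\delta$ by Lemma~\ref{lem:force}, and $\Phi(C_{i+1})\le2\delta$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ there is a constant $c_\gamma>0$ such that the following holds for all sufficiently large $n$, all $D\ge10$ and all $B\ge1$. For every randomized algorithm with $B$-bit messages, there are inputs and a weakly adaptive adversary under which at least $(1-\gamma)n$ initial nodes never leave and, with probability at least $1/2-2/n$, the initial nodes that never leave have not all decided the same valid bit within
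\[
\frac{c_\gamma\,Dn}{\sqrt{\min\{B,n\}}\,\log^{7/2}n+\log^5n}
\]
rounds. In particular, for $B=O(\log n)$, consensus with error $1/3$ takes $\Omega(Dn/\log^5n)$ rounds.
\end{theorem}
\begin{proof}
Checkpoint $R$ is at the end of round $T=(R-1)(D-4)+5$. Say that $\A$ \emph{fails} if the initial nodes that never leave have not all decided the same valid bit by then. Let $\alpha$ be the supremum of the failure probability over all inputs and all weakly adaptive adversaries that keep at least $(1-\gamma)n$ initial nodes forever and use only ids in $[n^5]$. By~\eqref{eq:par} and the irrevocability of decisions, it suffices to prove that $\alpha>1/2-2/n$.

The adversaries below satisfy the hypotheses of Observation~\ref{obs:valid}. Each becomes legal if it also stops just before it would repeat an id, and this changes probabilities by at most $1/n$. Every configuration on our chains at checkpoint $t$ has at least $N-3tL\kappa$ live groups. It stays large after one deletion, because $3RL\kappa+1\le N/2$.

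\emph{Choosing the inputs.} Let $C_i$ be the initial configuration in which the first $i$ groups have input $1$ and the others have input $0$. Consider the move that removes no group and connects all scouts to all messengers through one courier, one relay and one buffer. Its outcome is always sound. If it is played in every phase from $C_0$, then $\neg E_0$ violates validity. So $f_0(C_0)\le\alpha+1/n$, and likewise $f_1(C_N)\le\alpha+1/n$. By Lemma~\ref{lem:chain}, there is an initial configuration $C^{(0)}$ with
\[
\Phi(C^{(0)})\le\alpha+1/n+2\delta.
\]

\emph{One phase.} Suppose that the execution is in configuration $C^{(t)}$ at checkpoint $t<R$. For each $b$, pick a configuration, either $C^{(t)}$ or some $C^{(t)}-j$, that attains $f_b^-(C^{(t)})$. Pick a strategy from it that is within $\delta$ of the infimum defining $f_b$. The adversary runs the first moves of these two strategies side by side, with common scouts and otherwise disjoint helpers. A move designed for $C^{(t)}-j$ ignores group $j$ and its scout.

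Before round 6, neither move affects the groups, the messages sent by the scouts, or the other move. So each has the same distribution as if it were run alone. Let $P_b$ be the configuration that move $b$ proposes for checkpoint $t+1$. Let $X_b=f_b(P_b)$ if its outcome is sound, and $X_b=1$ otherwise. Conditioned on the first move, the rest of a strategy is a strategy from $P_b$. Hence
\begin{equation}\label{eq:step}
\E\bigl[X_b\mid C^{(t)}\bigr]\le f_b^-(C^{(t)})+\delta.
\end{equation}

If either outcome is unsound, the adversary stops. Otherwise let $U_b$ be the set of groups that are live in $P_b$. Form a chain of adjacent configurations from $P_0$ to $P_1$, changing one group at a time:
\begin{enumerate}
\item Delete the groups in $U_0\setminus U_1$.
\item For each group in $U_0\cap U_1$, replace its messenger from move $0$ by its messenger from move $1$.
\item Restore the groups in $U_1\setminus U_0$, with their messengers from move $1$.
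\end{enumerate}
Whenever a configuration on this chain uses a messenger of move $b$, all its live groups belong to $U_b$. So each of these configurations is a sound outcome. The adversary can realize any of them after round 5 by removing at most $2L\kappa+2\le3L\kappa$ groups. By Lemma~\ref{lem:chain}, it can choose one, $C^{(t+1)}$, with $\Phi(C^{(t+1)})\le X_0+X_1+2\delta$.

\emph{All phases.} Let $\Psi_t=1$ if an unsound outcome occurred in the first $t$ phases, and $\Psi_t=\Phi(C^{(t)})$ otherwise. If the adversary plays phase $t+1$, then $\Psi_{t+1}\le X_0+X_1+2\delta$ whether or not the outcomes are sound. If it has already stopped, then $\Psi_{t+1}=\Psi_t$. So~\eqref{eq:step} gives $\E\Psi_{t+1}\le\E\Psi_t+4\delta$, and therefore
\[
\E\Psi_R\le\alpha+1/n+(4R+2)\delta.
\]
The adversary stops at checkpoint $R$. There $f_b$ is the indicator of $\neg E_b$, so $\Psi_R$ is a nonnegative integer. Moreover, if $E_b$ holds in $C-j$, then it holds in $C$. Thus $\Psi_R=0$ implies both $E_0$ and $E_1$, in which case $\A$ fails. Allowing for repeated ids, we obtain
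\[
\alpha\ge1-\E\Psi_R-1/n\ge1-\alpha-3/n.
\]
Hence $\alpha\ge1/2-3/(2n)>1/2-2/n$.
\end{proof}

\begin{corollary}\label{cor:lower}
For $D\ge10$, the round bound of Theorem~\ref{thm:lower} also holds for one-shot leader election with error $1/3$ against a weakly adaptive adversary.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:lower} uses only ids in $[n^5]$. For such ids, an election algorithm yields a consensus algorithm with the same time, error and message size. An initial node with id $i$ and input $b$ runs the election under the id $2i+b\le n^c$, and a later node uses $2i$. Each initial node decides the parity of the elected id.
\end{proof}

\section{Randomized Consensus and Leader Election}\label{sec:upper}

We now match the lower bound up to polylogarithmic factors. Let $\beta=\lceil c\log_2n\rceil+2$, so that $\beta$ bits can encode either an id with a sign or the symbol $\infty$. Assume that $B\ge2\beta$, and put $g=\min\{n,\lfloor B/\beta\rfloor\}$.

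Time is divided into \emph{epochs} of $D+1$ rounds. The \emph{participants} of an epoch are the initial nodes present just before it. Its \emph{survivors} are the participants still present in its last round. Each participant starts the epoch with a vector, and every other node starts with the all-$\infty$ vector. In each round, every node broadcasts its vector and replaces it by the coordinatewise minimum of its own and the received vectors. The communication diameter immediately gives the following.

\begin{obs}\label{obs:flood}
At the end of an epoch, each survivor $v$ holds the coordinatewise minimum of the starting vectors of a set $H_v$ of participants that contains all survivors.
\end{obs}

In particular, $n$ epochs of flooding the minimum solve both of our problems deterministically in $O(Dn)$ rounds. Unless all initial nodes leave, one of these epochs loses no participant, and after it all values are equal.

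Algorithm~\ref{alg:main} makes the adversary remove about $\sqrt g$ nodes, instead of one, to spoil an attempt. To \emph{flood} a value from a set of constant size, a node uses one binary coordinate for each possible value. Each survivor $v$ then \emph{sees} which values occur in $H_v$.

\begin{algorithm}[ht]
\caption{One iteration at an initial node $v$. The value $b_v$ is initially the input. Nodes continue to take part after deciding.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{First epoch:} Flood $b_v$. Take the tag $b_v$ if no other value is seen, and the tag $?$ otherwise.
\STATE \textbf{Second epoch:} Flood the tag.
\STATE \textbf{Third epoch:} Choose a uniform coordinate in $[g]$ and a uniform sign $\pm1$. Start with the vector that has $(\text{id},\text{sign})$ in this coordinate and $\infty$ elsewhere. Entries are compared by id.
\STATE Let the \emph{coin} be $1$ if the signs in the final vector have a positive sum, and $0$ otherwise.
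\IF{a tag $b\in\{0,1\}$ was seen in the second epoch}
\STATE Set $b_v\leftarrow b$. If no other tag was seen and $v$ is undecided, decide $b$.
\ELSE
\STATE Set $b_v$ to the coin.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:safe}
In each iteration, at most one bit occurs as a tag. If all participants start an iteration with the same value, then all its survivors keep this value and decide it. Agreement and validity always hold.
\end{lemma}
\begin{proof}
Two survivors of the first epoch see each other's values, so they cannot take the tags $0$ and $1$. The second statement is immediate, and it implies validity. Consider the first iteration in which a node decides, say $b$. By Observation~\ref{obs:flood}, all survivors of the second epoch have the tag $b$. So all survivors of the iteration adopt $b$, and nobody decides $1-b$ then or later.
\end{proof}

\begin{lemma}\label{lem:coin}
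Let $J=\lfloor24n/\sqrt g\rfloor+1$. Against a strongly adaptive adversary, with probability $1-e^{-\Omega(\sqrt n)}$, all remaining initial nodes hold the same value after $64J$ iterations.
\end{lemma}
\begin{proof}
Condition on the execution before the third epoch of some iteration. Let $b^*$ be the bit that occurs as a tag, or $0$ if there is none. Suppose that the epoch has $a\ge1$ participants, and put $\mu=\min\{a,g\}$. For the analysis, every participant draws a coordinate and a sign, even if it is removed at once. The \emph{ideal vector} is the minimum of all $a$ starting vectors. Let $h$ be the number of its finite entries, and $Y$ the sum of their signs. Call the iteration \emph{lucky} if $(2b^*-1)Y\ge\sqrt\mu/4$.

We have $h\le\mu$ and $\E h=g(1-(1-1/g)^a)\ge(1-1/e)\mu$. Hence $h\ge\mu/4$ with probability at least $1/2$. Given the chosen coordinates, $Y$ is a sum of $h$ independent signs, so $\E Y^2=h$ and $\E Y^4\le3h^2$. The Paley--Zygmund inequality gives $\Pr[Y^2\ge h/4]\ge3/16$. By symmetry, the iteration is lucky with probability at least $3/64$. Iterations with $a=0$ also count as lucky. By a Chernoff bound, at least $J$ of the first $64J$ iterations are lucky, except with probability $e^{-\Omega(J)}=e^{-\Omega(\sqrt n)}$.

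Suppose that $d$ participants do not survive the third epoch. By Observation~\ref{obs:flood}, each survivor's vector differs from the ideal one in at most $d$ coordinates, so its sum differs from $Y$ by at most $2d$. If the iteration is lucky and $d<\sqrt\mu/8$, then every survivor's coin is $b^*$, and every survivor ends with the value $b^*$.

It remains to count the iterations with $a\ge1$ and $d\ge\sqrt\mu/8$. At most $8n/\sqrt g$ of them have $a\ge g$. In each of the others, $\sqrt a$ decreases by at least $d/(2\sqrt a)\ge1/16$, so there are at most $16\sqrt g\le16n/\sqrt g$ of those. The total is less than $J$. Thus some lucky iteration leaves all remaining values equal, and they stay equal by Lemma~\ref{lem:safe}.
\end{proof}

An iteration takes $3(D+1)$ rounds and uses messages of at most $B$ bits. Lemmas~\ref{lem:safe} and~\ref{lem:coin} therefore give the following result.

\begin{theorem}\label{thm:upper}
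Let $D\ge1$ and $B\ge2\beta$. Against a strongly adaptive adversary, Algorithm~\ref{alg:main} always satisfies agreement and validity. With probability $1-e^{-\Omega(\sqrt n)}$, it terminates in
\[
O\bigl(Dn/\sqrt g\bigr)=O\Bigl(Dn\sqrt{(\log n)/B}+D\sqrt n\Bigr)
\]
rounds.
\end{theorem}

\begin{corollary}\label{cor:upper}
Under the same assumptions, one-shot leader election can be solved in $O(Dn\log n/\sqrt g)$ rounds with error $e^{-\Omega(\sqrt n)}$.
\end{corollary}
\begin{proof}
Each initial node holds a \emph{candidate}, at first its own id. For each of the $O(\log n)$ bit positions in turn, the nodes run $64J$ iterations without deciding, with $b_v$ being that bit of the candidate. In the first epoch, a node places its candidate in coordinate $b_v$ of a vector of length two.

By Lemma~\ref{lem:safe}, a node whose tag is a bit keeps its value. So a node that changes $b_v$ had the tag $?$ and has seen a candidate with the opposite bit. It adopts that candidate. Candidates are only ever copied, so they remain ids of initial nodes, and agreement on earlier positions is preserved. By Lemma~\ref{lem:coin} and a union bound, all remaining nodes finally hold the same candidate, except with probability $e^{-\Omega(\sqrt n)}$. Each node then decides its candidate.
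\end{proof}

\end{document}
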